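\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Hommel's procedure without the Simes inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hommel's procedure for familywise error control relies on the Simes inequality, and its robust variant avoids this assumption at the cost of a factor that is logarithmic in the number of hypotheses. In this paper we show that the logarithm is unnecessary. For valid $p$-values with arbitrary dependence, Hommel's procedure at level $\alpha$ has familywise error rate below $\e\alpha$, and the constant $\e=2.718\ldots$ is sharp. This leads to a uniform improvement of the robust variant with a bounded correction factor, computable in linearithmic time. More generally, every symmetric and monotone procedure that controls the familywise error rate at level $\alpha$ under positive regression dependence controls it at level $5\alpha$ under arbitrary dependence.
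\end{abstract}

\section{Introduction}

The procedure of \cite{Hommel1988} controls the familywise error rate (FWER) by closed testing \citep{Marcus1976} with the test of \cite{Simes1986}. It makes all the rejections of the methods of \cite{Holm1979} and \cite{Hochberg1988}. Unlike Holm's method, it needs an assumption on the joint distribution of the $p$-values. The usual sufficient condition is positive regression dependence on the subset of true hypotheses \citep[PRDS;][]{Benjamini2001}, which is restrictive and hard to verify \citep{Fithian2022}.

Without such an assumption the Simes test of $m$ hypotheses can have size $\min(1,\ell_m\alpha)$, where $\ell_m=\sum_{j=1}^m j^{-1}$ \citep{Hommel1983}. The robust variant of \cite{Hommel1986} therefore divides the level of every local test by a harmonic number, which exceeds 14 for a million hypotheses. The same factor is needed for false discovery rate control by the method of Benjamini and Hochberg \citep{Benjamini2001, GuoRao2008}. \cite{Meijer2017} gave a linearithmic time shortcut for both of Hommel's procedures, making them practical in the large problems where the logarithm costs most.

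Some improvements are known. \cite{Vovk2022} made the robust local test admissible, but their test still compares a single small $p$-value with $\alpha/(m\ell_m)$. \cite{Chi2022} replaced $\ell_m$ by a constant under negative dependence. Closest to this paper is the work of \cite{Romano2006}, who calculated the worst-case error rate of step-up procedures with fixed critical values, finding about $2.13\alpha$ for Hochberg's. Their argument does not cover Hommel's procedure, in which moderately small $p$-values can raise the critical value without being rejected themselves. We know of no published bound for Hommel's procedure better than $\ell_m\alpha$.

In this paper we show that its worst-case FWER, over all $m$ and all joint distributions of valid $p$-values, is $\min(1,\e\alpha)$. We also find the exact worst case when the multiplicity factor is estimated at a lower level than the one used for rejection. This gives procedures that adapt to the number of true hypotheses without any dependence assumption, and a uniform improvement of the robust variant. Moreover, the phenomenon is general: for a symmetric and monotone FWER procedure that is valid under PRDS, failure of PRDS can inflate the error rate by at most a factor 5. In this respect FWER control differs from both global testing and false discovery rate control.

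The paper is organized as follows. After recalling Hommel's procedure and its function $h(\alpha)$, we bound the probability that $h(\alpha)$ is too small, and show that the bound is sharp. Next, we improve the robust variant and calculate adjusted $p$-values. We end with the result for general procedures.

\section{Closed testing, Simes, Hommel and dependence}

Let $H_1,\ldots,H_m$ be hypotheses with $p$-values $p_1,\ldots,p_m$, and let $T$ index the true hypotheses. The $p$-values are \emph{valid} if $\mathrm{P}(p_i\le x)\le x$ for all $i\in T$ and $x\in[0,1]$. By \emph{arbitrary dependence} we mean that nothing else is assumed. The FWER of a rejected set $R$ is $\mathrm{P}(R\cap T\ne\emptyset)$. All levels lie in $(0,1)$.

Write $p_{(j:I)}$ for the $j$th smallest $p$-value with index in $I$. The Simes test at level $\alpha$ rejects $H_I=\bigcap_{i\in I}H_i$ if $p_{(j:I)}\le j\alpha/|I|$ for some $j$. Closed testing rejects $H_i$ if the local test rejects every $H_I$ with $I\ni i$. Let $h(\alpha)$ be the size of the largest set $I$, possibly empty, that the Simes test does not reject. \cite{Hommel1988} showed that closed testing with Simes tests rejects $H_i$ if and only if $h(\alpha)p_i\le\alpha$.

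The level plays two roles in this rule, and it is useful to separate them. For $0<b\le a<1$ define
\[
R(a,b)=\{i\colon h(b)\,p_i\le a\},
\]
so that Hommel's procedure is $R(\alpha,\alpha)$. We write $\rho=a/b\ge1$ and
\[
\sigma=\rho^{1/(\rho-1)}\quad\text{if }\rho>1,\qquad \sigma=\e\quad\text{if }\rho=1.
\]
Since $\log\rho\le\rho-1$ we have $1<\sigma\le\e$, and direct integration gives
\begin{equation}\label{eq_sigma}
\int_1^\sigma\rho\,t^{-\rho}\,dt=1.
\end{equation}

Following \cite{Meijer2017} we also consider the local test that rejects $H_I$ if
\begin{equation}\label{eq_general}
s_{|I|}\,p_{(j:I)}\le j\alpha\quad\text{for some }j,
\end{equation}
where $s_1\le s_2\le\ldots$ are positive constants. The robust variant has $s_k=k\ell_k$, for which (\ref{eq_general}) has level $\alpha$ under arbitrary dependence \citep{Hommel1983}.

Our upper bounds use a standard device, which is the basis of the theory of merging $p$-values in \cite{Vovk2022}.

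\begin{lemma}\label{lem_markov}
Let $k=|T|\ge1$, and let $f\ge0$ be weakly decreasing on $[0,\infty)$. If $\sum_{i\in T}f(p_i)\ge k$ on an event $E$, then $\mathrm{P}(E)\le\int_0^\infty f(x)\,dx$.
\end{lemma}

\begin{proof}
Validity gives $\mathrm{E}f(p_i)\le\int_0^1f(x)\,dx$ for $i\in T$. Apply Markov's inequality.
\end{proof}

\section{The function $h(\alpha)$ under arbitrary dependence}\label{sec_h}

The worst case for the Simes test consists of small clusters of small $p$-values. Such clusters hardly change $h$. A large change in $h$ requires a large cluster, as the next lemma shows. Throughout this section $k=|T|\ge1$ and $z=\min_{i\in T}p_i$, and $h_T$ is the size of the largest subset of $T$ not rejected by the Simes test at level $b$. Clearly, $h_T\le h(b)$.

\begin{lemma}\label{lem_cluster}
If $h_T<k$, there is a $y\in(0,1]$ such that $z\le by$ and
\[
|\{i\in T\colon p_i\le by\}|\ge k-(1-y)(h_T+1).
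\]
\end{lemma}

\begin{proof}
The Simes test rejects the set of the $h_T+1$ largest $p$-values in $T$. For some $j\ge1$ the $j$th smallest of these is therefore at most $by$, with $y=j/(h_T+1)$. At least $k-h_T-1+j\ge1$ of the $p$-values in $T$ are then at most $by$.
\end{proof}

A false rejection thus needs one $p$-value of order $1/k$ together with a cluster, and the larger this $p$-value, the larger or lower the cluster must be. We will construct a function $f$ for Lemma~\ref{lem_markov} with one term for the small $p$-value and one for the cluster. The following lemma balances the two terms.

\begin{lemma}\label{lem_curve}
Suppose $k>\rho$. Let $\varepsilon=1/k$ and $w(t)=t^{-\rho}\exp\{-\rho\varepsilon(t-1)\}$. There is a $\tau\in(1,\sigma)$ with $\rho\int_1^\tau w(t)\,dt=1-\rho\varepsilon$. For $1\le t\le\tau$ define
\[
u(t)=\frac{\rho}{w(t)}\int_t^\tau w(v)\,dv,\qquad
q(t)=1-\Big(\frac1t+\varepsilon\Big)u(t),\qquad
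A(t)=\frac{w(t)q(t)}{w(\tau)},
\]
and set $A(t)=1$ for $\tau<t\le\infty$. Then
\begin{enumerate}
\item[(i)] $u'=-\rho q<0$, with $u(1)=1-\rho\varepsilon$ and $u(\tau)=0$;
\item[(ii)] $A$ is weakly increasing, with values in $(0,1]$;
\item[(iii)] for all $1\le t\le\tau$ and $1\le r\le\infty$,
\[
\frac{w(t)}{w(\tau)}\Big\{1-\Big(\frac1r+\varepsilon\Big)u(t)\Big\}\ge A(r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq_sigma}), $\rho t^{-\rho}$ is a probability density on $[1,\sigma]$. It is decreasing, so its mean is at most $(1+\sigma)/2<2$. Using $\exp(-x)\ge1-x$ we get
\[
\rho\int_1^\sigma w(t)\,dt\ge1-\rho\varepsilon\int_1^\sigma(t-1)\rho t^{-\rho}\,dt>1-\rho\varepsilon>0,
\]
so $\tau$ exists. The values of $u(1)$ and $u(\tau)$ are immediate.

We have $w'=-\rho(1/t+\varepsilon)w$ and $(wu)'=-\rho w$. It follows that
\begin{equation}\label{eq_deriv}
u'=-\rho q,\qquad (wq)'=\frac{wu}{t^2}\ge0.
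\end{equation}
Since $\rho\ge1$, we have $q(1)=(\rho-1)\varepsilon+\rho\varepsilon^2>0$. Hence $wq$ is positive and increasing on $[1,\tau]$. As $q(\tau)=1$, this proves (i) and (ii).

The derivative with respect to $t$ of the left-hand side of (iii) is
\[
\frac{\rho\,w(t)}{w(\tau)}\Big(\frac1r-\frac1t\Big).
\]
The minimum over $[1,\tau]$ is therefore at $t=\min(r,\tau)$, where the left-hand side equals $A(r)$.
\end{proof}

We can now prove the central inequality.

\begin{lemma}\label{lem_main}
Under arbitrary dependence,
\[
\mathrm{P}\big(h_T\,z\le a\ \text{ or }\ h_T\le k/\sigma\big)<a\sigma.
\]
\end{lemma}

\begin{proof}
Call the event $E$. On $E$ we have $z\le a/k$ or $h_T<k$, and the latter implies $z\le b$. If $k\le\rho$, then $b\le a/k$, so $\mathrm{P}(E)\le\mathrm{P}(z\le a/k)\le a$. Assume, therefore, that $k>\rho$, and use the functions of Lemma~\ref{lem_curve}.

By (i), $t\mapsto b\{1-u(t)\}$ is an increasing bijection from $(1,\tau]$ to $(a/k,b]$, with derivative $aq(t)$. Define $g$ on $(a/k,\infty)$ by
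\[
g\big(b\{1-u(t)\}\big)=\frac{w(t)}{w(\tau)}\quad(1<t\le\tau),\qquad g(x)=0\quad(x>b).
\]
Set $f(x)=k$ for $x\le a/k$, and
\[
f(x)=\min\big[k,\ g(x)+k\{1-A(kx/a)\}\big]\qquad(x>a/k).
\]
Both $g$ and $f$ are non-negative and weakly decreasing. Changing variables in each term, we find
\[
\int_0^\infty f(x)\,dx\le a+a\int_1^\tau A(t)\,dt+a\int_1^\tau\{1-A(t)\}\,dt=a\tau<a\sigma.
\]

By Lemma~\ref{lem_markov} it remains to show that $\sum_{i\in T}f(p_i)\ge k$ on $E$. This is clear if some term equals $k$, so assume that none does. Then $z>a/k$, and consequently $h_T<k$. Take $y$ from Lemma~\ref{lem_cluster}. Since $a/k<by\le b$, we have $y=1-u(t)$ for some $t\in(1,\tau]$. Let $r=k/h_T\in(1,\infty]$. Then $h_T+1=k(1/r+\varepsilon)$, so Lemma~\ref{lem_cluster} and (iii) give
\[
\sum_{i\in T}g(p_i)\ge k\Big\{1-\Big(\frac1r+\varepsilon\Big)u(t)\Big\}\frac{w(t)}{w(\tau)}\ge kA(r).
\]
If $h_Tz\le a$, then $kz/a\le r$. If $h_T\le k/\sigma$, then $r>\tau$ and $A(r)=1$. In both cases $A(kz/a)\le A(r)$ by (ii). Therefore
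\[
\sum_{i\in T}f(p_i)\ge\sum_{i\in T}g(p_i)+k\{1-A(kz/a)\}\ge k. \qedhere
\]
\end{proof}

\section{The worst-case error rate}

The bound of Lemma~\ref{lem_main} does not depend on the number of hypotheses. We now show that it is attained in the limit.

\begin{theorem}\label{thm_main}
Let $0<b\le a<1$. For every $m$ and under arbitrary dependence, the FWER of $R(a,b)$ is less than
\[
a\sigma=\begin{cases}(a^a/b^b)^{1/(a-b)}&\text{if }b<a,\\ \e a&\text{if }b=a.\end{cases}
\]
The supremum of the FWER over all joint distributions of valid $p$-values tends to $\min(1,a\sigma)$ as $m\to\infty$. In particular, Hommel's procedure at level $\alpha$ always has FWER less than $\e\alpha$, and no smaller constant than $\e$ has this property.
\end{theorem}

\begin{proof}
If $i\in T$ is rejected, then $h_Tz\le h(b)p_i\le a$. The upper bound follows from Lemma~\ref{lem_main}.

For the lower bound define, for $1\le t\le\sigma$,
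\[
U(t)=\rho\,t^\rho\int_t^\sigma v^{-\rho}\,dv,\qquad Q(t)=1-\frac{U(t)}{t}.
\]
By (\ref{eq_sigma}), $U(1)=1$ and $Q(1)=0$. The identities (\ref{eq_deriv}) with $\varepsilon=0$ give $U'=-\rho Q$ and $(t^{-\rho}Q)'=t^{-\rho-2}U$. On $(1,\sigma)$, therefore, $U$ is strictly decreasing, and both $U$ and $Q$ take values in $(0,1)$.

Fix $0<\delta<\sigma-1$, let $\theta=\min\{1,1/(a\sigma)\}$, and take any $m$ so large that
\begin{equation}\label{eq_large}
a\sigma/m<b\{1-U(1+\delta)\}.
\end{equation}
Let all hypotheses be true. With probability $1-\theta a(\sigma-\delta)$, set all $p$-values to 1. Otherwise, draw $t$ uniformly from $[0,1]\cup[1+\delta,\sigma)$ and, independently, put the hypotheses in uniformly random order. Give the first hypothesis the $p$-value $at/m$. If $t>1$, give the next $\lceil mQ(t)\rceil-1$ hypotheses the $p$-value $b\{1-U(t)\}$. Set the remaining $p$-values to 1.

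We first check validity. By (\ref{eq_large}) the two kinds of $p$-values below 1 lie in disjoint intervals. On the first interval each $p_i$ has density at most $\theta a\,m^{-1}/(a/m)=\theta$. At the point $b\{1-U(t)\}$ of the second it has density
\[
\theta a\cdot\frac{\lceil mQ(t)\rceil-1}{m}\cdot\frac{1}{b\rho\,Q(t)}\le\theta.
\]
Since $\theta\le1$, the $p$-values are valid.

Next, we show that the first hypothesis is rejected whenever $t$ is drawn. For $t\le1$ this follows from $h(b)\le m$. For $t>1$, the number $n$ of $p$-values above $b\{1-U(t)\}$ satisfies $n\le m\{1-Q(t)\}=mU(t)/t$. Take any $I$ with $|I|\ge m/t$, and let $j=|I|-n$. Then $j\ge|I|\{1-U(t)\}>0$, and
\[
p_{(j:I)}\le b\{1-U(t)\}\le jb/|I|.
\]
So the Simes test rejects $H_I$. It follows that $h(b)<m/t$, and hence $h(b)\cdot at/m<a$.

The FWER is thus at least $\theta a(\sigma-\delta)$ for all large $m$. Let $\delta\downarrow0$.
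\end{proof}

For every $\rho\ge1$, Theorem~\ref{thm_main} gives a procedure with FWER control at level $\alpha$ under arbitrary dependence, namely
\begin{equation}\label{eq_family}
R_\alpha^{\rho}=R\Big(\frac{\alpha}{\sigma},\frac{\alpha}{\rho\sigma}\Big).
\end{equation}
The value of $\rho$ must be chosen before seeing the data. Table~\ref{tab} lists some choices. For example, we may always reject every $H_i$ with $h(\alpha/4)\,p_i\le\alpha/2$. The critical value $a/h(b)$ exceeds that of Bonferroni as soon as $h(b)<m/\sigma$, and $\sigma\to1$ as $\rho\to\infty$.

\begin{table}[!ht]
\centering
\begin{tabular}{lcccc}
$\rho$ & 1 & 2 & 10 & 100\\ \hline
$a/\alpha$ & 0.367 & 0.500 & 0.774 & 0.954\\
$b/\alpha$ & 0.367 & 0.250 & 0.0774 & 0.00954
\end{tabular}
\caption{Levels, rounded down, at which $R(a,b)$ controls FWER at level $\alpha$ under arbitrary dependence.}\label{tab}
\end{table}

\section{A robust variant without the logarithm}

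Hommel's procedure at level $\alpha/\e$ is not yet a uniform improvement of the robust variant, because $\ell_k<\e$ for $k\le8$. The second part of the event in Lemma~\ref{lem_main} allows us to keep the robust tests for small intersections at no cost for the large ones. Define
\begin{equation}\label{eq_new}
s_k=\begin{cases}k\ell_k&\text{if }k\le21,\\ \max(\e k,\,21\ell_{21})&\text{if }k\ge22.\end{cases}
\end{equation}
Since $21\ell_{21}\approx76.55$, we have $s_k=\e k$ for all $k\ge29$.

\begin{theorem}\label{thm_robust}
Closed testing with the local tests (\ref{eq_general}) and the constants (\ref{eq_new}) controls FWER at level $\alpha$ under arbitrary dependence. It makes every rejection of the robust variant, and for $m\ge22$ it sometimes makes more. No sequence of constants with $\limsup_{k\to\infty}s_k/k<\e$ gives FWER control under arbitrary dependence for all $m$.
\end{theorem}

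\begin{proof}
Let $k=|T|$. If $k\le21$, the local test of $H_T$ is the robust test, which suffices for FWER control. Assume $k\ge22$, take $a=b=\alpha/\e$, and suppose that $H_i$ is rejected for some $i\in T$. We show that the event of Lemma~\ref{lem_main} occurs; its probability is less than $\alpha$.

If $h_T\le8$, then $h_T\le22/\e\le k/\e$. Otherwise, let $K\subseteq T$ be a set of size $h_T\ge9$ that is not rejected by the Simes test at level $b$. Since $\ell_9>\e$, we have $s_l\ge\e l$ for all $l\ge9$. Every set of size $h_T$ containing $i$ is therefore rejected by the Simes test at level $b$, so $i\notin K$. Form $J$ from $K$ by replacing an index with the smallest $p$-value by $i$. Because $H_J$ is rejected and $H_K$ is not, $p_i$ must be smaller than the $p$-value it replaces. Then $p_{(j:J)}=p_{(j:K)}>jb/h_T$ for all $j\ge2$, so we must have $p_i\le b/h_T$. Hence $h_Tz\le a$.

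The second claim holds because $s_k\le k\ell_k$, strictly so for $k\ge22$. For example, if $m\ge22$, $p_1=\alpha/s_m$ and all other $p$-values are 1, only the new procedure rejects $H_1$.

For the last claim, suppose $s_l\le cl$ for all $l\ge l_0$, where $1<c<\e$. Use the distribution from the proof of Theorem~\ref{thm_main} with $a=b=\alpha/c$. Whenever $t$ is drawn, Hommel's procedure at level $\alpha/c$ rejects a hypothesis $H_i$ with $p_i\le\e\alpha/m$. Then (\ref{eq_general}) rejects every $H_I$ with $I\ni i$ and $|I|\ge l_0$. If $m\ge\e s_{l_0}$, it also rejects those with $|I|<l_0$, using $j=1$. For small $\delta$ and large $m$ the FWER therefore exceeds $\alpha$, since $\min(1,\e\alpha/c)>\alpha$.
\end{proof}

For intersections of a million hypotheses, the new critical values are more than five times those of the robust variant.

\section{Adjusted $p$-values}

The constants (\ref{eq_new}) are weakly increasing. The algorithms of \cite{Meijer2017} therefore apply unchanged, and give all adjusted $p$-values for the procedure of Theorem~\ref{thm_robust} in $O(m\log m)$ time.

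The procedures (\ref{eq_family}) need only a small modification. Let $\alpha_j=\min\{0\le b\le1\colon h(b)<j\}$, for $j=1,\ldots,m+1$, be the jumps of $h$, which the same authors calculate in $O(m\log m)$ time. The following is their Lemma~3 with a rescaled $p$-value.

\begin{lemma}
The adjusted $p$-value of $H_i$ in the procedure $R^\rho_\alpha$ is
\[
\tilde p_i=\min\big(1,\ \sigma t_ip_i,\ \rho\sigma\alpha_{t_i}\big),\qquad
t_i=\max\{1\le j\le m+1\colon(j-1)p_i\le\rho\alpha_j\}.
\]
\end{lemma}

\begin{proof}
With $b=\alpha/(\rho\sigma)$, we reject $H_i$ if and only if $h(b)p_i/\rho\le b$. Equivalently, $b\ge\max\{\alpha_j,(j-1)p_i/\rho\}$ for some $j$. For $j\le t_i$ this maximum is $\alpha_j$, which is smallest at $j=t_i$. For $j>t_i$ it is $(j-1)p_i/\rho$, which is smallest at $j=t_i+1$. If $t_i=m+1$ the second range is empty, but then $\alpha_{t_i}=0$ and the formula still holds.
\end{proof}

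Since $t_i$ is weakly decreasing in $p_i$, a single pass through the sorted $p$-values finds all $t_i$.

\section{Other procedures for positive dependence}

We now show that a bounded worst case is not special to Simes tests. A procedure is a measurable map $p\mapsto R(p)\subseteq\{1,\ldots,m\}$ on $[0,1]^m$. It is \emph{symmetric} if permuting the $p$-values permutes the rejections accordingly, and \emph{monotone} if lowering $p$-values never removes a rejection. The $p$-values are PRDS if $\mathrm{P}(p\in D\mid p_i=x)$ is weakly increasing in $x$ for every $i\in T$ and every increasing set $D$.

\begin{theorem}\label{thm_general}
Suppose a symmetric and monotone procedure controls FWER at level $\alpha$ for every $T$ and every PRDS distribution of valid $p$-values. Then its FWER under arbitrary dependence is at most
\[
\tfrac94\{1+(\log3)^2\}\,\alpha<4.97\,\alpha.
\]
\end{theorem}

\begin{proof}
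We may assume $\alpha<2/3$, since otherwise the bound exceeds 1. Let $b=3\alpha/2$ and $a=b\log3$.

We use only the following PRDS distributions. Under $\mathrm{P}_I$ the true hypotheses are those in $I$, and the other $p$-values are zero. With probability $b$ the $p$-values in $I$ are independent and uniform on $[0,b]$; otherwise they are independent and uniform on $(b,1]$. Their margins are uniform. Given $p_i=x$, with $i\in I$, the distribution of the other $p$-values changes only when $x$ crosses $b$, where it increases stochastically. So $\mathrm{P}_I$ is PRDS.

First, we derive a necessary condition for rejection. Fix a vector $p$ and $i\in R(p)$. Let $I=\{i\}\cup\{j\colon p_j>b\}$ and $x=\min(p_i,b)$. Consider any $p'$ that is zero outside $I$, at most $b$ on $I$, and has $p'_l\le x$ for some $l\in I$. After exchanging coordinates $i$ and $l$, this vector lies below $p$. By monotonicity and symmetry, $l\in R(p')$. FWER control under $\mathrm{P}_I$ now gives
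\[
b\big\{1-(1-x/b)^{|I|}\big\}\le\alpha=2b/3.
\]
Hence $x<b$, so that $x=p_i$, and $\exp(-|I|p_i/b)\ge(1-p_i/b)^{|I|}\ge1/3$. We have shown that
\begin{equation}\label{eq_necessary}
i\in R(p)\quad\text{implies}\quad|\{j\colon p_j>b\}|\cdot p_i\le a.
\end{equation}

Next, let the dependence be arbitrary, with $k=|T|\ge1$. Define
\[
f(x)=\tfrac32\,1\{x\le b\}+\min\Big\{k,\ \max\Big(0,\ \frac{3a}{2x}-\frac k2\Big)\Big\},
\]
where the second term is $k$ at $x=0$. Suppose $i\in T$ is rejected, and let $n=|\{j\in T\colon p_j>b\}|$. By (\ref{eq_necessary}), $np_i\le a$. Since $3n/2-k/2\le k$, it follows that
\[
\sum_{j\in T}f(p_j)\ge\tfrac32(k-n)+\tfrac32n-\tfrac12k=k.
\]
By Lemma~\ref{lem_markov} the FWER is at most
\[
\tfrac32b+a+\int_{a/k}^{3a/k}\Big(\frac{3a}{2x}-\frac k2\Big)dx=\tfrac32(b+a\log3)=\tfrac94\{1+(\log3)^2\}\,\alpha. \qedhere
\]
\end{proof}

Validity under independence would not be enough in Theorem~\ref{thm_general}. The adaptive Bonferroni procedure rejects $H_i$ if $2(n+1)p_i\le\alpha$, where $n$ counts the $p$-values above $1/2$. It is symmetric, monotone and valid under independence \citep{Guo2009}. Under $\mathrm{P}_{\{1,\ldots,m\}}$ with $b=1/2$, however, its FWER is at least $\{1-(1-\alpha)^m\}/2$, which tends to $1/2$ for every $\alpha$.

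Symmetry cannot be dropped either. Let $m=2^d$ and place the hypotheses at the leaves of a complete binary tree. For each non-empty $I$, define weights $w_j(I)$ by passing a unit mass down from the root, splitting it equally among the subtrees that meet $I$. The weighted Simes test \citep{Benjamini1997} rejects $H_I$ if
\[
p_i\le\alpha\sum_{j\in I\colon p_j\le p_i}w_j(I)\quad\text{for some }i\in I.
\]
It has level $\alpha$ under PRDS \citep{Blanchard2008}, and its closure is monotone. If the set $J$ of leaves of a subtree meets $I$, then $J\cap I$ has weight at least $|J|/m$. So the closure rejects all hypotheses in $J$ when their $p$-values equal $|J|\alpha/m$.

Now suppose $(1+d/2)\alpha\le1$ and let all hypotheses be true. Select at most one subtree, giving probability $\alpha/m$ to each single leaf and $2^{l-1}\alpha/m$ to each subtree with $2^l>1$ leaves. Set the $p$-values on its leaves $J$ to $|J|\alpha/m$, and all others to 1. Then $\mathrm{P}(p_i\le2^l\alpha/m)=2^l\alpha/m$ for $l=0,\ldots,d$, so the $p$-values are valid. The FWER is $(1+d/2)\alpha$, and the logarithm has returned.

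\section{Discussion}

We have shown that the Simes inequality is worth exactly a factor $\e$ to Hommel's procedure. An analysis with this procedure at level $0.018$ controls FWER at level $0.05$, whatever the dependence and however many hypotheses are tested. When no dependence assumption is wanted, the constants (\ref{eq_new}) can replace those of the robust variant without losing a rejection.

Our results have limits. We do not claim that the new procedures are admissible. None of them uniformly improves Holm's method; they gain over it when many $p$-values are small but not small enough to be rejected. We have also not found the best constant in Theorem~\ref{thm_general}, which by Theorem~\ref{thm_main} lies between $\e$ and $4.97$.

Closed testing with Simes tests also gives confidence bounds for the number of true hypotheses in any subset \citep{Goeman2011}. These bounds include the Simes test itself, so under arbitrary dependence they still need the logarithmic correction. For the full set of hypotheses, however, Lemma~\ref{lem_main} shows that $|T|\le\e\,h(\alpha)$ with probability at least $1-\e\alpha$. It would be interesting to know which statements about subsets survive in a similar way.

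\end{document}
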